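# Equilibria of Iterative Softmax through the Logarithmic Mean

Claude

*Autonomous unpublished manuscript*

## Abstract

Tiňo (2007) described the number, position and stability of the equilibria of iterative softmax (ISM) in dimension $N\ge2$ at temperature $T>0$. We give a short proof of this description from one identity: an ISM step multiplies the difference of any two coordinates by the logarithmic mean of their new values, divided by $T$. Four of Tiňo's six theorems follow in a few lines each, without differentiation. The other two follow from the explicit eigenvalues and the trace of the Jacobian. The same identity gives geometric convergence of all orbits at every temperature above the exact critical one. The contribution lies in the proofs, since the equilibria, their stability types and the critical temperature are known.

## 1 Introduction

Self-organizing neural networks for assignment problems use softmax to keep their weights normalized. Kwok and Smith (2005) found that, near a particular softmax temperature, such networks move intermittently among good solutions. They linked this temperature to a bifurcation of the normalization step iterated on its own, a system known as iterative softmax (ISM).

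Tiňo (2007) analyzed the equilibria of ISM. His main result, the description of their number, position and stability, is stated in six theorems, which we cite by their original numbers prefixed with T. Theorems T4.2 and T4.3 locate and count the equilibria. Theorems T5.2 and T5.5 give sufficient conditions for stability and instability. Theorem T5.4 gives uniqueness for $T>1/2$. Theorem T5.7 shows that non-uniform equilibria with several large coordinates never meet the stability condition. Tiňo (2009) later determined the stable and unstable subspaces of all equilibria.

The same equations occur in other fields. Their solutions are the critical points of the Curie–Weiss–Potts free energy (Ellis and Wang, 1990), whose local minima and index-one saddles were classified by Lee (2022). Akian, Gaubert and Ninove (2007) met them in a model of web ranking and found the exact threshold for uniqueness. These treatments use separate tools for separate questions. The shape of a function such as $xe^{-x/T}$ limits the number of coordinate values, and the resulting temperature curve is then studied as a problem of its own. The bound $T>1/2$ comes from a norm estimate on the Jacobian and the contraction principle. Such Jacobian estimates also underlie recent work on more general softmax systems (Nair, 2025; Wang, 2026).

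In this paper one identity, with a two-line proof, does these three jobs. We prove all six theorems in full, using no result from the papers above. The identity rests on the classical logarithmic mean (Carlson, 1972). Using this mean to turn differences of logarithms into ordinary differences is a familiar device in the theory of discrete gradient flows (Maas, 2011; Mielke, 2011). For equilibria, the mean is already implicit in equation (9) of Tiňo (2007) and equation (3.1) of Lee (2022). Here it is applied to the map itself.[^1]

Section 2 defines ISM and proves the identity. Sections 3 and 4 treat the fixed points and their stability, which completes the proof of the six theorems. Section 5 is a supplement on the critical temperature, and section 6 concludes.

[^1]: We have not compared our arguments line by line with the proofs in Tiňo (2009) or Lee (2022), and we claim no priority for the eigenvalue calculation in section 4.

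## 2 Iterative softmax

Throughout, $N\ge2$ and $T>0$. Let $S$ be the simplex of probability vectors in $\mathbb R^N$, and let $S^0$ consist of those with positive coordinates. ISM is the dynamics $\mathbf w(t+1)=\mathbf F(\mathbf w(t))$ on $S$, where

$$F_i(\mathbf w)=\frac{e^{w_i/T}}{Z(\mathbf w)},\qquad Z(\mathbf w)=\sum_{j=1}^N e^{w_j/T}.$$

All its fixed points lie in $S^0$. We write $\overline{\mathbf w}=(N^{-1},\dots,N^{-1})$ for the maximum entropy point.

The *logarithmic mean* of $x,y>0$ is

$$L(x,y)=\int_0^1x^sy^{1-s}\,ds=\begin{cases}\dfrac{x-y}{\ln x-\ln y},&x\ne y,\\[2mm] x,&x=y.\end{cases}\tag{1}$$

The integral shows that $L$ is strictly increasing in each argument. Together with the weighted arithmetic–geometric mean inequality $x^sy^{1-s}\le sx+(1-s)y$, this gives

$$y<L(x,y)<x\ \text{ if } y<x,\qquad\text{and}\qquad L(x,y)\le\frac{x+y}2 .\tag{2}$$

**Lemma 2.1** *Let $\mathbf w\in S$ and $\mathbf u\in S^0$. Then $\mathbf u=\mathbf F(\mathbf w)$ if and only if*

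$$u_i-u_j=\frac{L(u_i,u_j)}{T}\,(w_i-w_j)\qquad\text{for all } i,j.\tag{3}$$

*Proof:* Since $\mathbf u$ sums to one, $\mathbf u=\mathbf F(\mathbf w)$ is equivalent to $\ln u_i-\ln u_j=(w_i-w_j)/T$ for all $i,j$. Multiply by the positive number $L(u_i,u_j)$. *Q.E.D.*

## 3 Fixed points of iterative softmax

At a non-uniform equilibrium, the temperature is a mean of the coordinate values.

**Theorem 3.1** (T4.2) *A point $\mathbf w\in S^0$ is fixed if and only if either $\mathbf w=\overline{\mathbf w}$, or its coordinates take exactly two values $\gamma_1>\gamma_2$ and*

$$T=L(\gamma_1,\gamma_2).\tag{4}$$

*In the second case $\gamma_2<N^{-1}<\gamma_1$, the numbers $\gamma_1,\gamma_2$ are precisely the solutions of $Z(\mathbf w)\,x=e^{x/T}$, and*

$$\gamma_2<T<\gamma_1.\tag{5}$$

*Proof:* By lemma 2.1 with $\mathbf u=\mathbf w$, the point is fixed if and only if $L(w_i,w_j)=T$ whenever $w_i\ne w_j$. So the listed points are fixed. Conversely, let $\gamma_1$ be the largest coordinate of a fixed point. Every other coordinate value $x$ solves $L(\gamma_1,x)=T$, and by monotonicity this equation has at most one solution.

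The coordinates average to $N^{-1}$, so $\gamma_2<N^{-1}<\gamma_1$, and (5) follows from (2). Both values solve $Z(\mathbf w)x=e^{x/T}$ because $\mathbf w$ is fixed. Any solution $x\neq\gamma_1$ is positive, and taking logarithms gives $L(\gamma_1,x)=T$, so $x=\gamma_2$. *Q.E.D.*

To count the equilibria, we eliminate $\gamma_2$ from (4).

**Theorem 3.2** (T4.3) *Let $\alpha\in(1,N)$, $\gamma_1=\alpha/N$ and $\ell\in\{1,\dots,N-1\}$. Fixed points with exactly $N-\ell$ coordinates equal to $\gamma_1$ exist if and only if $\ell>(\alpha-1)/\gamma_1$ and $T$ equals*

$$T_e(\gamma_1;N,\ell)=\frac{\alpha-1}{-\ell\,\ln\left(1-\frac{\alpha-1}{\ell\gamma_1}\right)}.\tag{6}$$

*There are then exactly $\binom N\ell$ of them, and their other coordinates equal $\gamma_2=(1-(N-\ell)\gamma_1)/\ell$.*

*Proof:* By theorem 3.1 the other coordinates must share one value, and normalization forces it to be the stated $\gamma_2$. Thus

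$$\gamma_1-\gamma_2=\frac{\alpha-1}{\ell},\qquad \frac{\gamma_2}{\gamma_1}=1-\frac{\alpha-1}{\ell\gamma_1}.$$

So the condition on $\ell$ says that $\gamma_2>0$, and (6) is $L(\gamma_1,\gamma_2)$. Now apply theorem 3.1 to each of the $\binom N\ell$ placements of the smaller value. *Q.E.D.*

The condition on $\ell$ can be written $\alpha<N/(N-\ell)$, and it always holds for $\ell=N-1$. Summing $\binom N\ell$ over the admissible $\ell$ gives the count in Corollary 4.4 of Tiňo (2007).

## 4 Stability of fixed points in iterative softmax

Two of the four stability theorems need no linearization.

**Theorem 4.1** (T5.4) *If $T>1/2$, every orbit converges to $\overline{\mathbf w}$. In particular, there is no other fixed point.*

*Proof:* For $\mathbf u\in S^0$ and $i\ne j$, (2) gives $L(u_i,u_j)\le(u_i+u_j)/2\le1/2$. By (3), each step multiplies $|w_i-w_j|$ by at most $1/(2T)<1$. Hence all differences tend to zero, while the coordinates sum to one. *Q.E.D.*

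Tiňo's stability bound is the temperature

$$T_s(\gamma_1)=\min\{\gamma_1,\ 2\gamma_1(1-\gamma_1)\},$$

which equals $\gamma_1$ when $\gamma_1\le1/2$.

**Theorem 4.2** (T5.7) *Let $N>2$, $1\le\ell\le N-2$ and $N^{-1}<\gamma_1<(N-\ell)^{-1}$. Then $T_e(\gamma_1;N,\ell)<T_s(\gamma_1)$.*

*Proof:* Here $0<\gamma_2<\gamma_1<1/2$, so $T_e=L(\gamma_1,\gamma_2)<\gamma_1=T_s(\gamma_1)$. *Q.E.D.*

We now linearize. Since $\partial F_i/\partial w_j=F_i(\delta_{ij}-F_j)/T$, the Jacobian at a fixed point $\mathbf w$ is $C/T$, where

$$(C\mathbf v)_i=w_i\,(v_i-\mathbf w\cdot\mathbf v).\tag{7}$$

We call $\mathbf w$ *stable* if the spectral radius of $C/T$ is less than one, and *unstable* if it exceeds one. These are the criteria used by Tiňo (2007). They imply asymptotic stability and instability, respectively.

For a fixed point $\mathbf w\ne\overline{\mathbf w}$, let $k$ and $\ell=N-k$ be the numbers of coordinates equal to $\gamma_1$ and $\gamma_2$. The next lemma and theorem are known in substance (Tiňo, 2009; see also Lee, 2022).

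**Lemma 4.3** *At $\overline{\mathbf w}$, the eigenvalues of $C$ are $0$ (once) and $N^{-1}$ ($N-1$ times). At any other fixed point they are*

$$0\ \text{(once)},\qquad \gamma_1\ (k-1\text{ times}),\qquad\gamma_2\ (\ell-1\text{ times}),\qquad N\gamma_1\gamma_2\ \text{(once)}.$$

*Proof:* By (7), $C$ annihilates constant vectors. If $\mathbf v$ sums to zero and is supported where $\mathbf w$ has a single value $\gamma$, then $\mathbf w\cdot\mathbf v=0$ and $C\mathbf v=\gamma\mathbf v$. This settles $\overline{\mathbf w}$, and in the other case it accounts for $N-1$ dimensions.

The remaining orthogonal direction is the vector $\mathbf v$ equal to $\ell$ on the large coordinates and $-k$ on the small ones. It has $\mathbf w\cdot\mathbf v=k\ell(\gamma_1-\gamma_2)$. Using $k\gamma_1+\ell\gamma_2=1$, we get

$$\ell-\mathbf w\cdot\mathbf v=\ell N\gamma_2,\qquad -k-\mathbf w\cdot\mathbf v=-kN\gamma_1 .$$

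Hence $C\mathbf v=N\gamma_1\gamma_2\,\mathbf v$. *Q.E.D.*

**Theorem 4.4** *The point $\overline{\mathbf w}$ is stable if and only if $T>N^{-1}$. A fixed point $\mathbf w\neq\overline{\mathbf w}$ with $k\ge2$ is unstable. One with $k=1$ is stable if and only if*

$$T>N\gamma_1\gamma_2=\frac N{N-1}\,\gamma_1(1-\gamma_1).\tag{8}$$

*Proof:* Compare the eigenvalues in lemma 4.3 with $T$, recalling from (5) that $\gamma_2<T<\gamma_1$. *Q.E.D.*

The last two of Tiňo's theorems concern a coordinate $\gamma_1\ge N^{-1}$ of a fixed point. By theorem 3.1, such a coordinate is the largest one.

**Corollary 4.5** (T5.2, T5.5) *A fixed point $\mathbf w$ with largest coordinate $\gamma_1$ is stable if $T>\gamma_1$ or $T>2\gamma_1(1-\gamma_1)$. It is unstable if*

$$T<T_u=\gamma_1(2-N\gamma_1)\frac{N-\ell}{N\ell}+\frac1N-\frac1{N\ell}.$$

*At $\overline{\mathbf w}$, as in the original, $T_u$ is read as $N^{-1}-N^{-2}$.*

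*Proof:* If $T>\gamma_1$, then (5) forces $\mathbf w=\overline{\mathbf w}$, which is stable since $T>N^{-1}$. If $\gamma_1\ge T>2\gamma_1(1-\gamma_1)$, then $\gamma_1>1/2$. So $k=1$, and (8) holds because $N/(N-1)\le2$.

For instability we keep Tiňo's trace argument. For $\mathbf w\ne\overline{\mathbf w}$,

$$\operatorname{trace}C=1-\sum_i w_i^2=1-k\gamma_1^2-\frac{(1-k\gamma_1)^2}{\ell}=1-\frac{1-k\gamma_1(2-N\gamma_1)}{\ell}=NT_u.$$

At $\overline{\mathbf w}$ the trace is $1-N^{-1}=NT_u$ as well. So $C$ has an eigenvalue at least $T_u$, which exceeds $T$. *Q.E.D.*

All six theorems are now proved.

## 5 Critical temperature of iterative softmax

The same tools locate the bifurcation that motivated the analysis. Nothing in this section was used above. For $1\le k\le N-1$ and $\ell=N-k$, put

$$\tau_k(a)=L(a,b),\qquad b=\frac{1-ka}{\ell},\qquad 0<a<\frac1k .$$

For $a>N^{-1}$ this is the existence temperature $T_e(a;N,\ell)$.

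**Lemma 5.1** *The function $\tau_k$ has negative second derivative and tends to $0$ at both ends of its domain. Moreover $\tau_k(N^{-1})=N^{-1}$, $\tau_k'(N^{-1})=1-N/(2\ell)$, and*

$$\tau_k'(a)\,\ln\frac ab=\frac{Nab-\tau_k(a)}{\ell ab}.\tag{9}$$

*Proof:* The derivative of $\ln(a/b)$ with respect to $a$ is $1/a+k/(\ell b)=1/(\ell ab)$. Differentiating $\tau_k(a)\ln(a/b)=a-b$ therefore gives (9). Differentiating under the integral in (1) gives

$$\tau_k'(a)=\int_0^1\Big(\frac sa-\frac{(1-s)k}{\ell b}\Big)a^sb^{1-s}\,ds,\qquad \tau_k''(a)=-\int_0^1\frac{s(1-s)\,a^sb^{1-s}}{(\ell ab)^2}\,ds<0.$$

At $a=b=N^{-1}$ we obtain $\tau_k=N^{-1}$ and $\tau_k'=(1-k/\ell)/2=1-N/(2\ell)$. At either end of the domain, $|\ln(a/b)|\to\infty$ while $|a-b|\le1$. *Q.E.D.*

This contains Lemma 5.6 of Tiňo (2007), on which the original proof of T5.7 rests.[^2]

[^2]: In the version available to us, the proof of that lemma asserts that an auxiliary function $B(\gamma_1)$ is increasing. That step fails, because $B(\gamma_1)\to+\infty$ as $\gamma_1\downarrow N^{-1}$. The statement itself is correct, by lemma 5.1.

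By lemma 5.1, $\tau_1$ has a unique maximizer $a_*$, and $a_*\ge N^{-1}$ because $\tau_1'(N^{-1})\ge0$. Define

$$T_*(N)=\tau_1(a_*)=\max_{0<a<1}L\Big(a,\frac{1-a}{N-1}\Big).$$

This is the uniqueness threshold of Akian, Gaubert and Ninove (2007). Up to normalization, it is also the spinodal temperature of the mean-field Potts model (Cuff et al., 2012; Lee, 2022).

**Theorem 5.2** *If $T>T_*(N)$, every orbit in $S$ satisfies*

$$\|\mathbf w(t)-\overline{\mathbf w}\|_\infty\le\big(T_*(N)/T\big)^t .$$

*If $T<T_*(N)$, there are exactly $N$ stable fixed points other than $\overline{\mathbf w}$, each with a single large coordinate.*

*Proof:* Let $D(\mathbf w)=\max_iw_i-\min_iw_i$ and $\mathbf u=\mathbf F(\mathbf w)$. Softmax preserves the order of the coordinates, and $u_{\min}\le(1-u_{\max})/(N-1)$. By (3) and the monotonicity of $L$,

$$D(\mathbf u)=\frac{L(u_{\max},u_{\min})}{T}\,D(\mathbf w)\le\frac{T_*(N)}T\,D(\mathbf w).$$

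The first claim follows, since $\|\mathbf w-\overline{\mathbf w}\|_\infty\le D(\mathbf w)\le1$ on $S$.

By theorem 4.4 and (9), a fixed point other than $\overline{\mathbf w}$ is stable exactly when $k=1$ and $\tau_1'(\gamma_1)<0$, that is, when $k=1$ and $\gamma_1>a_*$. On $(a_*,1)$ the function $\tau_1$ decreases strictly from $T_*(N)$ to $0$. For $T<T_*(N)$, the equation $\tau_1(\gamma_1)=T$ thus has one solution there, and this coordinate can occupy any of $N$ positions. *Q.E.D.*

Tiňo (2007) approximates the critical temperature by intersecting $\tau_1(a)$ with $2a(1-a)$. For $N\ge3$, equation (9) shows that replacing the factor $2$ by $N/(N-1)$ makes this construction exact: the only intersection with $N^{-1}<a<1$ is then $(a_*,T_*(N))$.

## 6 Conclusions

Softmax rescales each difference of coordinates by a logarithmic mean divided by the temperature. Monotonicity of this mean allows an equilibrium at most two coordinate values, and its closed form gives the temperature at which the equilibrium exists. The mean is at most the arithmetic mean, which gives global convergence for $T>1/2$. It also lies between its arguments, which proves T5.7 in one line and leaves a single eigenvalue of the Jacobian to be examined.

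The six theorems therefore need no matrix norm estimates, no fixed point theorem, no imported eigenvalue bound and no derivatives of the temperature curve. Our results concern the autonomous softmax dynamics only. The agreement between $T_*(N)$ and the best search temperature of the full network remains an empirical finding.
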